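\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.9cm]{geometry}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bw}{\mathbf w}
\newcommand{\Bo}{\mathrm{Bo}}
\newcommand{\Pl}{\mathrm{Pl}}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title[Paradox-free ranking patterns]{Asymptotic probability of paradox-free ranking patterns under impartial culture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that the same voters rank every subset of $m$ candidates by a positional rule, with non-increasing scores that depend only on the size of the subset. Under impartial culture, and in the limit of infinitely many voters, we study for large $m$ the probability that all these rankings are restrictions of one linear order. For every rule this probability is at most $\exp(-\frac14m^2\log m+O(m^2))$, and the Borda rule attains the bound. The constant $\frac14$ can be replaced by $\frac12$ if, for a fixed $\eta>0$, the scores used for some size between $\eta m$ and $(1-\eta)m$ have correlation at most $1-\eta$ with Borda's. At the other extreme, the probability is always at least $\exp(-O(m^4))$, and it is $\exp(-\Theta(m^4))$ for plurality. In the same model, the plurality ranking pattern has entropy $\kappa^m$ up to polynomial factors, for an explicit $\kappa<2$.
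\end{abstract}

\maketitle

\section{Introduction}

In voting theory an \emph{aggregation paradox} occurs when the collective ranking of two candidates depends on which other candidates are running, although no voter has changed opinion. The same thing happens in reliability theory. Given lifetimes $X_1,\dots,X_m$ and a set $A\subseteq[m]=\{1,\dots,m\}$, the winning probabilities $\alpha_j(A)=\PP(X_j=\min_{i\in A}X_i)$ rank the elements of $A$, and the rankings of different sets need not agree.

De Santis and Spizzichino \cite{DS1} collect the rankings of all the sets $A$ into one object, the \emph{ranking pattern}, and they construct a load-sharing model for each pattern without ties (see also \cite{DS2}). This is a constructive form of Saari's theorem \cite{Saari89} that plurality voting can produce every pattern. Saari also compared positional rules with one another, and found that the Borda rule admits the fewest patterns \cite{Saari89,Saari90}.

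These results say which patterns are possible. They do not say how likely a pattern is, or whether the advantage of the Borda rule persists when patterns are weighted by their probabilities. The standard model for such questions is \emph{impartial culture}: the voters choose their rankings independently and uniformly, and their number tends to infinity (see \cite{GL}).

The closest earlier work compares two elections at a time. Gehrlein and Fishburn \cite{GF} proved, for $m\le4$, that Borda scores maximize the probability that the ranking of $[m]$ agrees with that of one given subset. Gehrlein, Gopinath, Lagarias and Fishburn \cite{GGLF} proved, for every $m$, that they maximize the probability that the winner survives the removal of a random loser. Van Newenhizen \cite{VN} treated the agreement of one election with the pairwise majorities. For growing $m$, Mossel \cite[Proposition 1.6]{Mossel} showed that the majority graph is transitive with probability $\exp(-\Theta(m^{5/3}))$.

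Here we consider all the $2^m-m-1$ elections together. Let $Q_m(\bw)$ be the limiting probability, under impartial culture, that the system $\bw$ of positional scores produces no paradox at all. Mossel's result bounds $Q_m(\bw)$ from above, and it is the best earlier bound that we know of. We prove that every system satisfies
\[
\exp(-Cm^4)\le Q_m(\bw)\le\exp\Big(-\tfrac14m^2\log m+Cm^2\Big),
\]
and that both bounds are sharp up to the value of $C$. The upper one is attained by the Borda rule and the lower one by plurality (Theorems \ref{main} and \ref{plur}). Moreover, if the scores used for about $m/2$ candidates stay at a fixed distance from Borda's, the constant $\frac14$ can be doubled. Such a system thus avoids paradoxes with at most about the square of Borda's probability.

For plurality we also determine how many patterns are effectively observed in this model. More than $\exp(2^m)$ patterns are possible for large $m$, but the entropy of the random pattern is only $\kappa^m$ up to polynomial factors, with $\kappa<2$ (Theorem \ref{entropy}).

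The paper is organized as follows. Section \ref{s2} contains the definitions and the Gaussian form of the problem. In Section \ref{s3} we show that every positional score contains a noise term which is linear in the set of competitors, and we prove a volume inequality that exploits such terms. Theorems \ref{main} and \ref{plur} are stated in Section \ref{s4} and proved there after three propositions. Section \ref{s5} deals with entropy, and Section \ref{s6} with the meaning and the limits of the results.

\section{Notation, Gaussian limit, and formulation of the problem}\label{s2}

Throughout, $m\ge2$ and $A$ is a subset of $[m]$ with at least two elements. The letters $c,C$ denote positive constants which may change from line to line. They are absolute, except that they may depend on the parameter $\eta$ where this is present. The symbol $\|\cdot\|$ is the Euclidean or the $L^2$ norm.

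\begin{definition}
A (strict) \emph{ranking pattern} $\bs$ assigns to every $A$ a bijection $\sigma(A,\cdot):A\to[|A|]$. It is \emph{paradox-free} if all these rankings are restrictions of one linear order on $[m]$. We write $\bs_0$ for the pattern given by the order $1,2,\dots,m$.
\end{definition}

\begin{definition}
A \emph{positional system} $\bw=(w^2,\dots,w^m)$ consists of non-increasing, non-constant vectors $w^k\in\RR^k$. In the election on a set $A$ of size $k$, each voter gives $w^k_r$ points to her $r$-th choice within $A$. Candidates are ranked by decreasing total score.
\end{definition}

An increasing affine change of $w^k$ does not affect the rankings. Unless we say otherwise, we assume $\sum_rw^k_r=0$ and $\sum_r(w^k_r)^2=k$. Up to this normalization, the Borda system $\Bo$ has $w^k=(k,k-1,\dots,1)$ and the plurality system $\Pl$ has $w^k=(1,0,\dots,0)$. If $b^k$ is the normalized Borda vector, we put
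\[
\corr_k(\bw)=\frac1k\sum_{r=1}^kw^k_rb^k_r\in[0,1].
\]
This equals $1$ only when $w^k=b^k$.

We represent a random voter by independent lifetimes $U_1,\dots,U_m$, uniform on $(0,1)$, smaller values being preferred. Let $s_i(A)$ be the score that she gives to $i$ in $A$. Let $\xi$ be the centred Gaussian process indexed by the square-integrable functions of $(U_1,\dots,U_m)$, with $\EE[\xi(f)\xi(g)]=\EE[fg]$. Set $Z_i(A)=\xi(s_i(A))$ and
\[
P_{\bw}(\bs)=\PP\big(Z_i(A)>Z_j(A)\text{ whenever }\sigma(A,i)<\sigma(A,j)\big).
\]
This definition too is unaffected by increasing affine changes of the scores.

Each difference $Z_i(A)-Z_j(A)$, $i\neq j$, has positive variance. By the central limit theorem, $P_{\bw}(\bs)$ is therefore the limit, as $n\to\infty$, of the probability that $n$ independent uniform voters produce $\bs$, and ties are negligible. By symmetry, the limiting probability of a paradox-free pattern is
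\[
Q_m(\bw)=m!\,P_{\bw}(\bs_0).
\]

\begin{rem}\label{angle}
The numbers $\alpha_j(A)$ are linear functions of the law of the order in which $X_1,\dots,X_m$ fail \cite{DS1}. For plurality, $Z_j(A)$ is the same linear function of $m!$ i.i.d.\ centred Gaussian variables. Hence $P_{\Pl}(\bs)$ is also the proportion of laws that produce $\bs$ in a small Euclidean ball around the uniform law. By the existence theorem of \cite{DS1}, it is positive for every $\bs$.
\end{rem}

For $|A|=k$ the vector $Z(A)=(Z_i(A))_{i\in A}$ has unit variances and covariances $-1/(k-1)$, so that
\begin{equation}\label{cov}
\Cov Z(A)\preceq2I .
\end{equation}
We shall also use \emph{Gaussian splitting}: if a centred Gaussian vector has covariance $\succeq\Sigma\succeq0$, then on an enlarged space it is the sum of two independent centred Gaussian vectors, the first with covariance $\Sigma$.

\section{Positional scores and related properties}\label{s3}

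Fix $k$, write $w=w^k$, and let $|A|=k$. For $1\le t\le k-1$, the \emph{approval score} $a_i^t(A)$ is the indicator that $U_i$ is among the $t$ smallest lifetimes in $A$. It has mean $t/k$ and variance $v_t=t(k-t)/k^2$. With $\delta_t=w_t-w_{t+1}\ge0$ we have
\begin{equation}\label{approval}
s_i(A)=\sum_t\delta_t\Big(a_i^t(A)-\frac tk\Big).
\end{equation}
The summands are non-negatively correlated and $\|s_i(A)\|=1$. Together with the triangle inequality, this gives
\begin{equation}\label{deltas}
\sum_t\delta_t^2v_t\le1\le\sum_t\delta_t\sqrt{v_t}.
\end{equation}

Let $B_t$ have the Beta$(t,k-t)$ law, with density $\beta_t$. This is the law of the $t$-th smallest of $k-1$ uniform variables, so $\EE[a_i^t(A)\mid U_i=u]=\PP(B_t>u)$. Moreover
\begin{equation}\label{beta}
\Var B_t=\frac{v_t}{k+1},\qquad\PP\Big(B_t(1-B_t)\ge\frac{v_t}3\Big)\ge\frac1{16}.
\end{equation}
Indeed $B_t(1-B_t)$ has mean $kv_t/(k+1)\ge2v_t/3$. Its second moment,
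$\frac{t(t+1)(k-t)(k-t+1)}{k(k+1)(k+2)(k+3)}$,
is at most four times the squared mean, and the Paley--Zygmund inequality applies.

Consider the polynomial $f(u)=\EE[s_i(A)\mid U_i=u]$, which satisfies $-f'=\sum_t\delta_t\beta_t$. Let $g$ be $f$ minus its projection, in $L^2(0,1)$, on the affine functions.

\begin{lemma}\label{nonlinear}
If $\corr_k(\bw)\le1-\eta$ and $k\ge8/\eta$, then $\|g\|^2\ge\frac\eta2e^{-6/\eta}$.
\end{lemma}

\begin{proof}
Expand $w=\sum_{j=1}^{k-1}\hat w_j\pi_j$ in the orthonormal polynomials of the uniform law on $[k]$. We use two classical facts. First, the difference equation of these polynomials \cite[\S9.5]{KLS} gives, after summation by parts,
\[
\sum_jj(j+1)\hat w_j^2=\frac1k\sum_tt(k-t)\delta_t^2 .
\]
Second, the linear map $w\mapsto f$ sends $\pi_j$ to $\pm\lambda_j$ times the $j$-th orthonormal Legendre polynomial on $(0,1)$, where $\lambda_j^2=\prod_{h=1}^j\frac{k-h}{k+h}$. This is the beta-binomial case of \cite{DKS}.

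By \eqref{deltas}, the displayed sum is at most $k$. With $J=\sqrt{2k/\eta}\le k/2$, the indices $j>J$ thus contribute at most $\eta/2$ to $\sum_j\hat w_j^2$. On the other hand, $\sum_{j\ge2}\hat w_j^2=1-\corr_k(\bw)^2\ge\eta$. For $h\le k/2$ we have $\frac{k-h}{k+h}\ge e^{-3h/k}$, so $\lambda_j^2\ge e^{-3j^2/k}\ge e^{-6/\eta}$ for $j\le J$. The claim follows from $\|g\|^2=\sum_{j\ge2}\lambda_j^2\hat w_j^2$.
\end{proof}

We call an array $(G_{il})_{i\ne l}$ of standard Gaussian variables \emph{antisymmetric} if $G_{li}=-G_{il}$ and the entries with $i<l$ are independent. We call it \emph{free} if all its entries are independent. A free array has twice as many degrees of freedom, and this will account for the two constants $\frac14$ and $\frac12$.

\begin{lemma}\label{extract}
Let $3\le k\le m$. There is an absolute constant $\theta\in(0,1]$ such that
\begin{equation}\label{linear}
Z_i(A)=\frac\theta m\sum_{l\in A\setminus\{i\}}G_{il}+R_i(A)\qquad(|A|=k,\ i\in A),
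\end{equation}
where $G$ is an antisymmetric array and $R$ is a centred Gaussian family independent of $G$. Under the hypotheses of Lemma \ref{nonlinear}, the same holds with a free array $G$ and with $\theta$ depending only on $\eta$.
\end{lemma}

\begin{proof}
Let $i\ne l$ belong to $A$. Given $U_i=u$ and $U_l=u'$, the mean of $a_i^t(A)$ is a function of $u$ alone plus $\mathbf 1_{\{u'>u\}}\beta_t(u)/(k-1)$. Indeed $U_l$ matters only if exactly $t-1$ of the other $k-2$ lifetimes are below $u$. Hence, if $\Gamma_1,\Gamma_2$ are absolutely continuous, vanish at $0$ and $1$, and have derivatives in $L^2$, then
\begin{equation}\label{product}
\EE\big[s_i(A)\Gamma_1'(U_i)\Gamma_2'(U_l)\big]=-\frac1{k-1}\sum_t\delta_t\,\EE\big[(\Gamma_1'\Gamma_2)(B_t)\big].
\end{equation}

\emph{The antisymmetric array.} Take $\Gamma_1=u^{2/3}(1-u)^{5/6}$ and $\Gamma_2=u^{5/6}(1-u)^{2/3}$, so that $\Gamma_1\Gamma_2'-\Gamma_1'\Gamma_2=\frac16\sqrt{u(1-u)}$. Put
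\[
\varphi=\Gamma_1'\otimes\Gamma_2'-\Gamma_2'\otimes\Gamma_1',\qquad G^-_{il}=\xi(\varphi(U_i,U_l))/\|\varphi\|.
\]
Since $\varphi$ has zero integral in each variable, $G^-$ is an antisymmetric array. By \eqref{product}, \eqref{beta} and \eqref{deltas},
\[
a:=\Cov(Z_i(A),G^-_{il})\ge\frac ck\sum_t\delta_t\sqrt{v_t}\ge\frac cm .
\]
The covariance of $Z_i(A)$ with $G^-_{jl}$ vanishes if $j$ or $l$ lies outside $A$. By antisymmetry it also vanishes if $j,l\in A\setminus\{i\}$. So the variables $Z_i(A)-a\sum_{l\in A\setminus\{i\}}G^-_{il}$ are independent of $G^-$. Splitting $aG^-$ gives \eqref{linear}.

\emph{The free array.} Let $\Theta$ be the polynomial with $\Theta''=g$ and $\Theta(0)=\Theta'(0)=0$. As $g$ is orthogonal to the affine functions, also $\Theta(1)=\Theta'(1)=0$. Take now $\Gamma_1=u(1-u)$ and $\Gamma_2=\Theta/\Gamma_1$. For $u\le\frac12$,
\[
|\Gamma_2'(u)|\le\frac{2|\Theta'(u)|}u+\frac{4|\Theta(u)|}{u^2}\le\frac6u\int_0^u|g|,
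\]
and the symmetric bound holds for $u\ge\frac12$. Hardy's inequality gives $\|\Gamma_2'\|\le C\|g\|$. Thus the symmetric kernel $\psi=\Gamma_1'\otimes\Gamma_2'+\Gamma_2'\otimes\Gamma_1'$ has $\|\psi\|\le C\|g\|$, while \eqref{product} yields
\[
\EE[s_i(A)\psi(U_i,U_l)]=\frac1{k-1}\int_0^1\Theta'f'=-\frac{\|g\|^2}{k-1}.
\]
Put $G^+_{il}=\xi(\psi(U_i,U_l))/\|\psi\|$. The variables $G^\pm_{il}$ with $i<l$ are independent and standard. By Lemma \ref{nonlinear}, $b:=\Cov(Z_i(A),G^+_{il})$ satisfies $|b|\ge c/m$.

Let $b'=\Cov(Z_j(A),G^+_{il})$ for $j\in A\setminus\{i,l\}$. The scores sum to zero, so $2b+(k-2)b'=0$ and $|b-b'|\ge|b|$. The projection of $Z_i(A)$ on the span of $G^-$ and $G^+$ is
\[
\sum_{l\in A\setminus\{i\}}N_{il}+b'\sum_{\{j,l\}\subseteq A}G^+_{jl},\qquad N_{il}=aG^-_{il}+(b-b')G^+_{il}.
\]
The covariance of the array $N$ has eigenvalues $2a^2$ and $2(b-b')^2$. Splitting gives $N=\frac\theta mG+N'$ with $G$ free and $N'$ independent of $G$. We obtain
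\begin{equation}\label{common}
Z_i(A)=\frac\theta m\sum_{l\in A\setminus\{i\}}G_{il}+R_i(A)+\zeta(A),
\end{equation}
with $R$ independent of $G$ and $\zeta(A)$ not depending on $i$. A common term $\zeta(A)$ has no effect on the rankings. In the free case we understand \eqref{linear} in this sense, that is, as the identity \eqref{common}.
\end{proof}

From now on we use Lemma \ref{extract} in the form \eqref{common} in both cases. Moving the mean of $(R_i(A))_{i\in A}$ into $\zeta(A)$, we may assume $\sum_{i\in A}R_i(A)=0$. Let $Y(A)$ be the projection of the vector $\big(\frac\theta m\sum_lG_{il}\big)_{i\in A}$ on the vectors with zero sum. Since $Z(A)$ has zero sum, \eqref{common}, independence and \eqref{cov} give
\begin{equation}\label{centred}
Z(A)=Y(A)+R(A),\qquad\Cov R(A)\preceq2I.
\end{equation}

The next lemma is a version, for families of subsets, of Urysohn's inequality between volume and mean width. The version for random signs is due to Milman and Pajor \cite{MP}.

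\begin{lemma}\label{volume}
Let $L\subseteq[m]$ with $r=|L|\ge2$. Let $A$ be uniform in a family $\mathcal A$ of subsets of $[m]$ which is invariant under the permutations of $L$. Assume that $\PP(l\in A,\,l'\notin A)\ge p>0$ for distinct $l,l'\in L$. For $x\in\RR^L$ write $x(A)=\sum_{l\in A\cap L}x_l$. Then, for any $F:\mathcal A\to\RR$ and any $\Delta>0$, the set
\[
K=\{x:\ F(A)-x(A)\ge0\text{ for all }A\in\mathcal A,\ \ \EE[F(A)-x(A)]\le\Delta\}
\]
has volume at most $(18\Delta/p)^r/r!$.
\end{lemma}

\begin{proof}
We may assume that $K$ is not empty and, translating $K$ and changing $F$ accordingly, that $0\in K$. Then $0\le\EE F\le\Delta$, and every $x\in K$ satisfies $x(A)\le F(A)$ and $|\EE x(A)|\le\Delta$.

Let $K'$ be the Minkowski average of the $r!$ copies of the convex set $K$ obtained by permuting coordinates. By the Brunn--Minkowski inequality its volume is at least that of $K$. Every $x\in K'$ satisfies $|\EE x(A)|\le\Delta$ and $x(A)\le\bar F(A)$, where $\bar F$ is the average of $F$ over the permutations of $L$.

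Write such an $x$ as $\bar x\mathbf 1+x^\circ$, where $x^\circ$ has zero sum. As $\EE x(A)=r\bar x\,\PP(l\in A)$, we get $r|\bar x|\le\Delta/p$. Let $T(j)$ be the sum of the $j$ largest coordinates of $x^\circ$. It is concave in $j$, vanishes at $0$ and $r$, and has maximum $\|x^\circ\|_1/2$. Hence $T(j)\ge j(r-j)\|x^\circ\|_1/(2r^2)$.

Take $j=|A\cap L|$. The invariance of $\bar F$ gives $j\bar x+T(j)\le\bar F(A)$, and so $\EE T(j)\le2\Delta$. Since $\EE[j(r-j)]\ge r(r-1)p$, we find $\|x^\circ\|_1\le8\Delta/p$. Thus $K'$ lies in the $\ell^1$ ball of radius $9\Delta/p$, whose volume is the stated bound.
\end{proof}

\section{Probability of paradox-free ranking patterns}\label{s4}

We can now state the main results.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following hold for all $m\ge2$.
\begin{itemize}
\item[i)] Every positional system satisfies $e^{-Cm^4}\le Q_m(\bw)\le(C/m)^{m^2/4}$.
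\item[ii)] The Borda system satisfies $Q_m(\Bo)\ge(c/m)^{m^2/4}$.
\item[iii)] For each $\eta\in(0,\frac12)$ there is $C_\eta$, depending only on $\eta$, such that $Q_m(\bw)\le(C_\eta/m)^{m^2/2}$ whenever $\corr_k(\bw)\le1-\eta$ for at least one $k$ with $\eta m\le k\le(1-\eta)m$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{plur}
There is an absolute constant $c>0$ such that $P_{\Pl}(\bs)\le e^{-cm^4}$ for all $m\ge2$ and all ranking patterns $\bs$. Consequently, as $m\to\infty$, both $Q_m(\Pl)$ and $\max_{\bs}P_{\Pl}(\bs)$ are $\exp(-\Theta(m^4))$.
\end{theorem}

\begin{example}
Suppose that, for $k=\lfloor m/2\rfloor$, each voter approves her first $t$ choices. A direct computation gives $\corr_k(\bw)^2=3v_tk^2/(k^2-1)$, which is at most $4/5$ when $m\ge8$. Then iii) applies with $\eta=1/10$, whatever $t$ and the other score vectors may be.
\end{example}

We begin with the lower bounds. The first one holds for all systems simultaneously.

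\begin{prop}\label{allagree}
With probability at least $e^{-Cm^4}$, one has $\xi(a_i^t(A))>\xi(a_j^t(A))$ for all $A$, all $1\le t<|A|$ and all $i<j$ in $A$. On this event every positional system produces $\bs_0$.
\end{prop}

\begin{proof}
The last assertion follows from \eqref{approval}. For the first, we bound the fluctuations of $\xi$ and then add a drift that exceeds them.

Let $|A|=k$ and $f_t(u)=\PP(B_t>u)$, and write
\[
a_i^t(A)-t/k=\big(f_t(U_i)-t/k\big)+\big(a_i^t(A)-f_t(U_i)\big).
\]
The first term has second moment at most $v_t$, and it depends only on $(i,k,t)$. By \eqref{beta}, the second moment of the second term is
\[
\int_0^1f_t(1-f_t)=\tfrac12\EE|B_t-B_t'|\le\sqrt{v_t/k},
\]
where $B_t'$ is an independent copy of $B_t$. For given $k$ there are at most $k^2\binom mk\le e^{4\sqrt{mk}}$ terms of the second kind. So the probability that $|\xi|$ exceeds $K(mv_t)^{1/4}$ on some term is at most
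\[
2m^3e^{-K^2\sqrt m/2}+2\sum_{k=2}^me^{(4-K^2/2)\sqrt{mk}}.
\]
This is at most $\frac12$ for a suitable absolute constant $K$. Hence the symmetric event
\[
S=\big\{|\xi(a_i^t(A)-t/k)|\le2K(mv_t)^{1/4}\text{ for all }A,i,t\big\}
\]
has probability at least $\frac12$.

Put $\Psi(u)=\min\{z,z^{1/4}\}$ with $z=m\min\{u,1-u\}$. Then $\int_0^1\Psi'=0$ and $\int_0^1\Psi'^2\le3m$. Since $mv_t\ge\frac12$, \eqref{beta} gives $e_t:=\EE\Psi(B_t)\ge c(mv_t)^{1/4}$.

Integration by parts shows that $\EE[a_i^t(A)\Psi'(U_i)]=e_t$. The approval scores in $A$ have constant sum, so $\EE[a_i^t(A)\Psi'(U_l)]=-e_t/(k-1)$ for $l\in A\setminus\{i\}$. For $l\notin A$ this mean is zero. With $h=-K'\sum_ll\,\Psi'(U_l)$ we obtain, for $i<j$ in $A$,
\[
\EE\big[(a_i^t(A)-a_j^t(A))h\big]=K'(j-i)\frac k{k-1}e_t>4K(mv_t)^{1/4},
\]
provided that the absolute constant $K'$ is large enough.

All the required inequalities therefore hold if the process $f\mapsto\xi(f)-\EE[fh]$ lies in $S$. By the Cameron--Martin formula and the symmetry of $S$, this has probability
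\[
e^{-\|h\|^2/2}\,\EE[\mathbf 1_S\cosh\xi(h)]\ge\tfrac12e^{-\|h\|^2/2}.
\]
Finally, $\|h\|^2\le3K'^2m^4$.
\end{proof}

\begin{prop}\label{borda}
$P_{\Bo}(\bs_0)\ge(c/m)^{m^2/4}$.
\end{prop}

\begin{proof}
We use the known decomposition of the pairwise margins into a transitive part and independent noise (compare \cite{Mossel,HT}). The kernel $\varphi_0(u,u')=\sign(u'-u)-2(u'-u)$ has zero integral in each variable and squared norm $\frac13$. Therefore
\[
V_i=\sqrt3\,\xi(1-2U_i),\qquad G_{il}=\sqrt3\,\xi(\varphi_0(U_i,U_l))
\]
form a standard Gaussian vector and an independent antisymmetric array.

The Borda score is proportional to $\sum_{l\in A\setminus\{i\}}\sign(U_l-U_i)$. So the elements of $A$ are ranked according to $|A|V_i+\sum_{l\in A\setminus\{i\}}G_{il}$. This gives $\bs_0$ as soon as
\[
\sqrt m\,|G_{il}|\le1\quad\text{and}\quad-4i\le\sqrt m\,V_i\le-4i+1\qquad\text{for all }i\ne l.
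\]
The probability of this event is at least $(c/\sqrt m)^{m(m+1)/2}e^{-8m^2}$.
\end{proof}

The upper bounds use the elections of one size only. The idea is that, under $\bs_0$, the average gap between consecutive candidates must be small. By Lemma \ref{volume}, this confines each row of the array $G$ to a set of small volume.

\begin{prop}\label{upper}
Let $\eta m\le k\le(1-\eta)m$, and suppose that \eqref{common} holds with $\theta\in(0,1]$ depending only on $\eta$. Then $P_{\bw}(\bs_0)\le e^{Cm^2}m^{-\nu m^2}$, where $\nu=\frac14$ if $G$ is antisymmetric and $\nu=\frac12$ if $G$ is free.
\end{prop}

\begin{proof}
We may assume that $m$ is large. All sets $A$ in this proof have size $k$. Put
\[
\Lambda=1+\frac1m\max_A\|R(A)\|,\qquad\mathcal G=\Big\{\sum_{i\ne l}G_{il}^2\le m^3\Big\}.
\]
Then $\PP(\mathcal G^c)\le e^{-cm^3}$. On $\mathcal G$, the Cauchy--Schwarz inequality gives $\|Y(A)\|\le m$, and hence $\|Z(A)\|\le m\Lambda$. By \eqref{centred}, the $L^{m^2}$ norm of each $\|R(A)\|$ is at most $Cm$. There are at most $2^m$ sets, so
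\begin{equation}\label{moment}
\EE\Lambda^{m^2}\le e^{Cm^2}.
\end{equation}

\emph{Step 1: the gaps are small.} Let $\mathcal A_i$ be the family of the sets containing both $i$ and $i+1$. For $A\in\mathcal A_i$ put
\[
D_i(A)=Z_i(A)-Z_{i+1}(A),\qquad n_i(A)=|A\cap[i]|\cdot|A\setminus[i]|.
\]
Let $\Delta_i$ be the average of $D_i$ over $\mathcal A_i$, and let $\mathcal I=\{i:\sqrt m\le i\le m-\sqrt m\}$.

Suppose that both $\bs_0$ and $\mathcal G$ occur. All gaps between consecutive elements of a set $A$ are then positive, whence
\begin{equation}\label{gaps}
\sum_{i:\,A\in\mathcal A_i}n_i(A)D_i(A)\le\sum_{i<j\text{ in }A}\big(Z_i(A)-Z_j(A)\big)\le m^{3/2}\|Z(A)\|\le m^{5/2}\Lambda .
\end{equation}
For $i\in\mathcal I$, Hoeffding's inequality for sampling without replacement gives $n_i(A)\ge\eta^2i(m-i)/4$, except on a fraction $2e^{-c\sqrt m}$ of $\mathcal A_i$. On the exceptional sets we use $D_i(A)\le2m\Lambda$. Moreover, $\mathcal A_i$ contains a fraction at least $c$ of all sets. Averaging \eqref{gaps} over $A$ therefore yields
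\[
\sum_{i\in\mathcal I}i(m-i)\Delta_i\le Cm^{5/2}\Lambda .
\]
Rounding upwards, we find positive integers $(y_i)_{i\in\mathcal I}$ with $\sum_iy_i\le Cm$ such that
\begin{equation}\label{small}
\Delta_i\le\frac{z_i\Lambda}{\sqrt m},\qquad\text{where }z_i=\frac{y_im^2}{i(m-i)}\ge1 .
\end{equation}
There are at most $2^{Cm}$ such vectors $y$. Since $y_i\le e^{y_i}$ and $m^{m-1}/(m-1)!\le e^m$, each of them satisfies $\prod_iz_i\le e^{Cm}$.

\emph{Step 2: exposure of the rows.} Fix $y$. For $i\in\mathcal I$, let $E_i$ be the event that $D_i\ge0$ on $\mathcal A_i$ and \eqref{small} holds. Let $\mathcal F_i$ be generated by $R$, the first $i$ rows of $G$, and $G_{i+1,i}$. The variable $\Lambda$ and the events $E_j$ with $j<i$ are $\mathcal F_i$-measurable.

Put $L_i=\{i+2,\dots,m\}$ in the antisymmetric case and $L_i=[m]\setminus\{i,i+1\}$ in the free case, and let $r_i=|L_i|$. The vector $x=\frac\theta m(G_{i+1,l})_{l\in L_i}$ is independent of $\mathcal F_i$, and its density is at most $(m/\theta)^{r_i}$. By \eqref{common}, $D_i(A)=F(A)-x(A)$ with $F$ measurable for $\mathcal F_i$. Lemma \ref{volume} applies to $\mathcal A_i$ with $p=\frac{(k-2)(m-k)}{(m-2)(m-3)}\ge c$. Using $m^r/r!\le e^m$, we get
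\[
\PP(E_i\mid\mathcal F_i)\le\frac1{r_i!}\Big(\frac{Cmz_i\Lambda}{\sqrt m}\Big)^{r_i}\le(Cz_i\Lambda)^m\,m^{-r_i/2}.
\]
Now $\frac12\sum_{i\in\mathcal I}r_i\ge\nu m^2-Cm^{3/2}$. Successive conditioning gives
\[
\PP\Big(\bigcap_{i\in\mathcal I}E_i\ \Big|\ R\Big)\le e^{Cm^2}\Lambda^{m^2}m^{-\nu m^2}.
\]
We conclude by using \eqref{moment}, summing over $y$, and adding $\PP(\mathcal G^c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bounds are Propositions \ref{allagree} and \ref{borda}. For the upper bounds we may assume that $m$ is large, and the factor $m!$ is absorbed by $e^{Cm^2}$. For i), apply Proposition \ref{upper} with $k=\lfloor m/2\rfloor$, $\eta=\frac13$ and the antisymmetric array of Lemma \ref{extract}. For iii), apply it with the given $k$ and the free array.
\end{proof}

We turn to plurality, for which we use the scores $(1,0,\dots,0)$. As in \cite{DS1}, we split the event $\{U_i=\min_{l\in A}U_l\}$ according to the lifetimes that end before $U_i$. A given set $I\subseteq[m]\setminus\{i\}$ of size $t$ is the set of these lifetimes with probability $q_t=t!(m-1-t)!/m!$. Hence
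\begin{equation}\label{expansion}
Z_i(A)=\sum_{I\subseteq[m]\setminus A}\sqrt{q_{|I|}}\;g_{i,I},
\end{equation}
where the $g_{i,I}$ are standard Gaussian. For a fixed $T\subseteq[m]$, those with $i\in T$ and $I\cap T=\emptyset$ correspond to disjoint events, so they are independent.

\begin{proof}[Proof of Theorem \ref{plur}]
Since $P_{\Pl}(\bs)\le\frac12$, we may assume that $m$ is large. We shall construct $cm^4$ conditionally independent tests, each of which rejects $\bs$ with probability at least $\frac13$.

\emph{Step 1: independent families of elections.} Let $b$ be a power of two with $m/12<b\le m/6$. Choose disjoint sets $T,T_0,\dots,T_4\subseteq[m]$ of size $b$. Let $\chi_0=\mathbf 1,\chi_1,\dots,\chi_{b-1}$ be the rows of a Hadamard matrix, regarded as functions on each of $T_1,\dots,T_4$. For $\omega\in[b-1]^4$ and $y\subseteq T_0$, let $A(\omega,y)$ be the complement of
\[
y\cup\bigcup_{j=1}^4\{l\in T_j:\chi_{\omega_j}(l)=1\}.
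\]
For $i\in T$, arrange in a tensor $g_i$ the variables $g_{i,I}$ for which $I$ consists of one element from each of $T_0,\dots,T_4$. Their contribution to \eqref{expansion} is
\[
\sqrt{q_5}\,\Big\langle g_i,\ \mathbf 1_y\otimes\frac{\chi_0+\chi_{\omega_1}}2\otimes\dots\otimes\frac{\chi_0+\chi_{\omega_4}}2\Big\rangle .
\]
The variables $\gamma_{i,\omega,l}=b^{-2}\langle g_i,\mathbf 1_{\{l\}}\otimes\chi_{\omega_1}\otimes\dots\otimes\chi_{\omega_4}\rangle$ are independent and standard. They are also independent of all terms that contain a factor $\chi_0$. Therefore, for $i\in T$,
\[
Z_i(A(\omega,y))=W_i(\omega,y)+\tau\sum_{l\in y}\gamma_{i,\omega,l},\qquad\tau=\frac{\sqrt{q_5}\,b^2}{16}\ge\frac cm,
\]
with $W$ independent of $\gamma$.

For fixed $(\omega,y)$ the variables $W_i(\omega,y)$, $i\in T$, are independent, with variances at most $1/|A(\omega,y)|\le1/b$. Let $\varepsilon=10^{-6}$. Outside an event of probability at most $2^m2^{b/2}\exp(-\varepsilon\tau^2b^6/4)\le e^{-cm^4}$, we have
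\begin{equation}\label{notspread}
\sum_{i\in T}W_i(\omega,y)^2\le\varepsilon\tau^2b^5\qquad\text{for all }\omega,y.
\end{equation}
Condition on a $W$ that satisfies \eqref{notspread}. Let $E_\omega$ be the event that, for every $y$, the elements of $T$ are ordered in $A(\omega,y)$ as $\bs$ prescribes. These $(b-1)^4$ events are independent. It suffices to show that each has probability at most $\frac23$. We fix $\omega$ and drop it from the notation.

\emph{Step 2: close rivals.} For each $y$, by \eqref{notspread}, at most $b/8$ indices have $|W_i(y)|>\sqrt{8\varepsilon}\,\tau b^2$. The other values are covered by at most $20\sqrt{8\varepsilon}\,b+1\le b/8$ intervals of length $\tau b/10$. So at least $3b/4$ indices $i$ have a \emph{rival}, that is, an index $j\in T\setminus\{i\}$ with $|W_j(y)-W_i(y)|\le\tau b/10$. By averaging, we can fix an $i$ which has a rival $j(y)$ for at least three quarters of the sets $y$.

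\emph{Step 3: the test.} Let $J(y)$ be the set of elements of $T$ that precede $i$ in $A(y)$ according to $\bs$. Let $y$ be uniform and independent of $\gamma$. Put
\[
\beta=\tau\sum_{l\in y}|\gamma_{i,l}|,\qquad F_\pm=\Big\{\{j\in T\setminus\{i\}:Z_j(A(y))>W_i(y)\pm\beta\}=J(y)\Big\}.
\]
Each of the two sets $y^\pm=\{l:\pm\gamma_{i,l}>0\}$ is uniform, and independent of $(|\gamma_{i,l}|)_l$ and $(\gamma_{j,l})_{j\ne i,\,l}$. At $y^\pm$ the score of $i$ is exactly $W_i\pm\beta$. It follows that $\PP(E_\omega)\le\PP(F_\pm)$ for both signs, so
\[
2\,\PP(E_\omega)\le1+\PP(F_+\cap F_-).
\]
On $F_+\cap F_-$, no $j\in T\setminus\{i\}$ has $|Z_j(A(y))-W_i(y)|<\beta$.

However, $\beta/\tau$ is a sum of $b$ i.i.d.\ variables of mean $(2\pi)^{-1/2}>\frac14$. So $\beta\ge\tau b/4$ with probability $1-O(1/b)$. Also, when $j(y)$ exists, $|\sum_{l\in y}\gamma_{j(y),l}|\le b/10$ with probability $1-O(1/b)$, and then $|Z_{j(y)}(A(y))-W_i(y)|\le\tau b/5$. Hence $\PP(F_+\cap F_-)\le\frac14+O(1/b)$, and $\PP(E_\omega)\le\frac23$ for large $m$.

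This proves the first claim. The second follows from it and from Proposition \ref{allagree}.
\end{proof}

\section{Entropy of the plurality ranking pattern}\label{s5}

Theorem \ref{plur} concerns the most likely patterns. We now consider the entropy $H_m=-\sum_{\bs}P_{\Pl}(\bs)\log P_{\Pl}(\bs)$. For $0\le b\le a$ let $\Phi(a,b)=a\log a-b\log b-(a-b)\log(a-b)$. Put
\[
\Xi(x,y,z)=\Phi(1,x)-\Phi(1,y)+\Phi(1,z)+\Phi(z-x,y-x)+\Phi(1-x-y,z-y),
\]
and define $\kappa$ by
\begin{equation}\label{kappa}
\log\kappa=\max_{0\le x\le y\le z\le1-x}\ \min\big\{\Phi(1,x),\ \tfrac12\Xi(x,y,z)\big\}.
\end{equation}

\begin{theorem}\label{entropy}
One has $\sqrt2\le\kappa<2$, and $m^{-C}\kappa^m\le H_m\le m^C\kappa^m$ for all $m\ge2$.
\end{theorem}

A numerical evaluation, which is not used below, gives $\kappa\approx1.73$, attained near $(x,y,z)=(0.24,0.29,0.53)$.

We first reduce the problem to one pair of candidates and one size. Let $r=m-2$ and $0\le s\le r$. For each of the $N=\binom rs$ sets $I\subseteq\{3,\dots,m\}$ of size $s$, put
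\[
D(I)=\sqrt{\frac{m-s}2}\,\big(Z_1([m]\setminus I)-Z_2([m]\setminus I)\big).
\]
Let $H^{(s)}$ be the entropy of the signs of these $N$ variables. The pattern determines, and is determined by, the analogous sign vectors for all pairs and all sizes. Hence
\begin{equation}\label{slices}
\max_sH^{(s)}\le H_m\le m^3\max_sH^{(s)}.
\end{equation}
From the definition of $Z$ and from \eqref{expansion},
\[
\Cov(D(I),D(I'))=\frac{m-s}{m-|I\cap I'|}=(m-s)\sum_tq_t\binom{|I\cap I'|}t .
\]
So $D$ has unit variances, and its other correlations lie in $[0,1-1/m]$.

We recall some facts on the Johnson scheme \cite[Chapter 6]{GM}. The space $\RR^N$ is the orthogonal sum of spaces $\mathcal V_p$, $0\le p\le\min\{s,r-s\}$, of dimensions $d_p=\binom rp-\binom r{p-1}$. The projection $\Pi_p$ on $\mathcal V_p$ has constant diagonal $d_p/N$. The matrix $\binom{|I\cap I'|}t$ acts on $\mathcal V_p$ as the scalar $\binom{s-p}{t-p}\binom{r-t-p}{s-t}$ if $p\le t\le s$, and as zero otherwise.

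Thus the components $D_p=\Pi_pD$ are independent. The covariance of $D_p$ is a multiple of $\Pi_p$, and each coordinate of $D_p$ has variance
\begin{equation}\label{eps}
\varepsilon_p^2=\frac{(m-s)d_p}N\sum_{t=p}^sq_t\binom{s-p}{t-p}\binom{r-t-p}{s-t}.
\end{equation}

\begin{lemma}\label{signs}
Let $M=\max_p\min\{d_p,N\varepsilon_p\}$. Then $cM/\sqrt m\le H^{(s)}\le Cm^2M$.
\end{lemma}

\begin{proof}
Since $\sum_p\varepsilon_p^2=1$ and there are at most $N$ terms, $M\ge1$.

\emph{Upper bound.} Let $L$ be the sum of the $D_p$ with $d_p\le M$. It lies in a fixed space of dimension at most $mM$. By Schl\"afli's bound on the number of regions of a hyperplane arrangement (see \cite{Cover}), its sign vector almost surely takes one of at most $2N^{mM}$ values.

Each omitted component has $\varepsilon_p\le M/N$. So the coordinates of $D-L$ have standard deviation $\varepsilon\le\sqrt mM/N$, and the signs of $D(I)$ and $L(I)$ differ with probability $\pi^{-1}\arcsin\varepsilon\le\varepsilon$. The set of disagreements has mean size at most $\sqrt mM$, and hence entropy at most $\log(N+1)+\sqrt mM\log N$. Adding the two entropies gives the upper bound.

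\emph{Lower bound.} Let $p$ attain the maximum, and now put $\varepsilon=\varepsilon_p/\sqrt2$. By splitting, $D=W+\varepsilon X$, where $W$ and $X$ are independent and $\varepsilon X$ has the law of $D_p/\sqrt2$. The covariance $\Sigma=(N/d_p)\Pi_p$ of $X$ has unit diagonal and squared Frobenius norm $N^2/d_p$. Also $\Cov W\succeq\frac12\Cov D$. So the coordinates of $W$ have variances in $[\frac12,1]$, and any two of them have joint density at most $C\sqrt m$.

Let $\delta=c_1M/(N\sqrt m)$ for a small constant $c_1$, so that $\delta\le\varepsilon$. Let $S=\{I:|W(I)|\le\delta\}$, and let $\Sigma_S$ be the corresponding submatrix of $\Sigma$. Then
\begin{equation}\label{twomoments}
\EE|S|\ge c\,\delta N,\qquad\EE\|\Sigma_S-\mathrm{Id}\|_F^2\le C\sqrt m\,\delta^2N^2/d_p\le Cc_1\delta N .
\end{equation}

Condition on $W$, and realize the restriction of $X$ to $S$ as $\Sigma_S^{1/2}X'$ with $X'$ standard. The numbers $u_I=\EE(X_I-X'_I)^2$ satisfy
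\[
\sum_{I\in S}u_I=\|\Sigma_S^{1/2}-\mathrm{Id}\|_F^2\le\|\Sigma_S-\mathrm{Id}\|_F^2 .
\]
The signs of $W(I)+\varepsilon X'_I$, $I\in S$, are independent. Since $|W(I)|\le\varepsilon$, each has entropy at least an absolute constant $c_0>0$.

Such a sign differs from that of $D(I)$ only if $|W(I)/\varepsilon+X_I'|\le u_I^{1/3}$ or $|X_I-X'_I|>u_I^{1/3}$. This has probability at most $2u_I^{1/3}$, so the indicator of disagreement has entropy at most $c_0/2+Cu_I$. By subadditivity of entropy, and since conditioning does not increase it,
\[
H^{(s)}\ge\frac{c_0}2\EE|S|-C\,\EE\|\Sigma_S-\mathrm{Id}\|_F^2 .
\]
By \eqref{twomoments}, this is at least $c\,\delta N$ when $c_1$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{entropy}]
We may assume that $m$ is large. We ignore factors between $m^{-C}$ and $m^C$. Then $d_p$ equals $\binom rp$, the number $q_t$ equals $\binom rt^{-1}$, the sum in \eqref{eps} equals its largest term, and $\binom{ar}{br}$ equals $e^{r\Phi(a,b)}$.

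By \eqref{slices} and Lemma \ref{signs}, $\log H_m$ is therefore, up to $O(\log m)$, equal to $r$ times the maximum in \eqref{kappa} taken over the points $(x,y,z)=(p,t,s)/r$. Rounding the coordinates of any admissible point down to multiples of $1/r$ preserves the constraints, and changes the function by $O(\log m/m)$. This proves the estimate of $H_m$.

Finally, $\Phi(1,x)<\log2$ unless $x=\frac12$. In that case $y=z=\frac12$, and the minimum in \eqref{kappa} is $\frac12\log2$. By compactness, $\sqrt2\le\kappa<2$.
\end{proof}

\section{Discussion and final remarks}\label{s6}

For voting theory, Theorem \ref{main} gives an asymptotic probabilistic counterpart of Saari's characterization of the Borda rule. Suppose that a sequence of systems satisfies $\log Q_m(\bw)\sim\log Q_m(\Bo)$. Then, for each $\eta>0$, $\corr_k(\bw)$ tends to $1$ uniformly in $\eta m\le k\le(1-\eta)m$. Plurality lies at the opposite end. By Proposition \ref{allagree} and Theorem \ref{plur}, its agreement with itself on all subsets is, up to a constant in the exponent, as unlikely as the agreement of all positional systems on all subsets.

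For dependent lifetimes, recall that every law on the permutations of $[m]$ is the law of the failure order in some order-dependent load-sharing model \cite{DS1}. By Remark \ref{angle}, Theorems \ref{plur} and \ref{entropy} describe how the laws close to the uniform one are shared among the $\prod_k(k!)^{\binom mk}$ ranking patterns. Every pattern has a positive share, and the largest share is $\exp(-\Theta(m^4))$. By Markov's inequality, the patterns with share at least $e^{-mH_m}$ have total share at least $1-1/m$. There are at most $\exp(m^C\kappa^m)$ of them, which is a doubly exponentially small fraction of all patterns.

Our results have three limitations. The number of voters tends to infinity before $m$ does, and we have not estimated how many voters are needed for the bounds to apply. Part iii) of Theorem \ref{main} says nothing about the scores used for very small or very large sets. Finally, the optimality of the Borda rule is proved only up to a factor $e^{O(m^2)}$. We do not know whether it maximizes $Q_m$ exactly for every $m$.

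\end{document}
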